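\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}

\title{Aggregation of Brenier potentials with the semi-dual:\\ the optimal distortion factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $p$ candidate potentials and unpaired samples from two distributions, one would like a map that is almost as close to the unknown Optimal Transport (OT) map as the best candidate. Vacher and Vialard showed that minimizing the empirical semi-dual over the candidates achieves this up to a factor $\kappa=M/\gamma$ on the quadratic error, when the candidates are $M$-smooth and $\gamma$-strongly convex. This factor is sharp for their rule.

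We determine the best factor that any procedure can guarantee with a dimension-free statistical term. It equals $\big(1+\frac{\kappa-1}{2\sqrt\kappa}\big)^2$, which is smaller than $\kappa$ for every $\kappa>1$ and asymptotic to $\kappa/4$. It is attained in one pass over the data by running the semi-dual over proximal averages of the candidates. The output is again a smooth and strongly convex potential.

We also remove the need for a regularity bound shared by the candidates. One estimator competes with each candidate $j$ with factor $(1+\sqrt{\kappa_j})^2$, however badly conditioned the others are, and this factor is optimal too. Both guarantees hold with fast rates under a Poincar\'e inequality, without any regularity of the true map.
\end{abstract}

\section{Introduction}

Estimators of an OT map depend on choices such as an entropic temperature, a network architecture or a curvature constraint. In regression, such choices are settled on a validation set. In OT the validation data are unpaired: we see a sample of the source $\mu$ and an independent sample of the target $\nu$, but never a value of the optimal map $T_0$. The quadratic error
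\[
e(T)=\|T-T_0\|_\mu^2=\int\|T(x)-T_0(x)\|^2\ud\mu(x)
\]
therefore has no direct empirical counterpart. Given convex potentials $f_1,\dots,f_p$ trained on other data, and writing $e(f)=e(\nabla f)$, we look for an estimator such that
\begin{equation}\label{eq:goal}
e(\hat T)\le K\min_j e(f_j)+\text{(a dimension-free term that vanishes as $n\to\infty$)}.
\end{equation}
We call $K$ the \emph{distortion factor}. It is the part of the bound that more validation data does not reduce.

\medskip\noindent
\textbf{Selection with the semi-dual.}
Vacher and Vialard \cite{VV} select the index $i_0$ that minimizes the empirical version of $J(f)=\int f\ud\mu+\int f^*\ud\nu$. Let $i_1$ be the index of the best candidate. Their main result \cite[Proposition 2]{VV} is that, if $f_{i_0}$ is $M$-smooth and $f_{i_1}$ is $\gamma$-strongly convex, then with probability $1-\delta$
\begin{equation}\label{eq:VV}
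e(f_{i_0})\le\frac M\gamma\,e(f_{i_1})+O\Big(MC\sqrt{\ln(p/\delta)/n}\Big).
\end{equation}
Here $C$ bounds the oscillations of the potentials and of their conjugates, and we have included a union bound over the candidates. They show that their rule attains the factor $M/\gamma$, and they ask how far the regularity assumptions can be relaxed.

\medskip\noindent
\textbf{Related works.}
The quadratic growth of $J$ behind \eqref{eq:VV} was used for map estimation by H\"utter and Rigollet \cite{HR}. Divol, Niles-Weed and Pooladian \cite[Section 4.2]{DNP} improved the statistical term of \eqref{eq:VV} to $1/n$, in expectation and up to logarithms, when $\mu$ satisfies a Poincar\'e inequality and the true potential is smooth. They do not lower the distortion factor. The ratio $M/\gamma$ also governs the stability bounds of \cite{MBNW,BM}. We know of no earlier bound of the form \eqref{eq:goal} with a smaller factor in this generality.

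In density estimation under total variation, Bousquet, Kane and Moran \cite{BKM} showed that leaving the list of candidates lowers the optimal factor from $3$ to $2$. Recent algorithms reach the factor $2$ by multiplicative weights over constraints indexed by the candidates \cite{KST,AACSSZ}. Our question is the analogue for OT maps and our algorithm has the same outline. Our lower bounds use the birthday argument familiar from that literature.

We rely on several existing tools: the proximal average \cite{BGLW}, the interpolation theorem of \cite{THG} (used in OT by \cite{PAC}), the Prod update with several learning rates \cite{GSE,KE}, and the conversion of second-order regret bounds into deviation bounds \cite{W}. Combining a Poincar\'e inequality with an infimal convolution is also classical \cite{BGL}.

\medskip\noindent
\textbf{Our contributions.}
For candidates that are all $M$-smooth and $\gamma$-strongly convex, we prove that the optimal factor in \eqref{eq:goal}, over all estimators, is $k^2$, where
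\begin{equation}\label{eq:k}
k=1+\frac{\kappa-1}{2\sqrt\kappa}=\sqrt\kappa-\frac{(\sqrt\kappa-1)^2}{2\sqrt\kappa},\qquad \kappa=\frac M\gamma .
\end{equation}
The upper bound is Theorem~\ref{thm:main} and the lower bound is Proposition~\ref{prop:low1}. The estimator aggregates the candidates instead of selecting one.

We then address a second limitation of \eqref{eq:VV}: it involves the smoothness of the \emph{selected} candidate, so a single rough candidate can spoil it. For instance, let $\mu=\nu=\delta_0$ on $\R$, $f_1(x)=x^2/2+x$ and $f_2(x)=Mx^2/2+\sqrt{M/2}\,x$. Both have condition number one. Since $J(f_2)=1/4<1/2=J(f_1)$, the rule returns the error $M/2$ although the error $1$ is available. Theorem~\ref{thm:adapt} gives the factor $(1+\sqrt{\kappa_j})^2$ against each candidate $j$, with a statistical term that involves the regularity of that candidate alone. Proposition~\ref{prop:low2} shows that this factor is optimal. As an application, we obtain a guarantee for Sinkhorn potentials, which are not strongly convex.

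\medskip\noindent
\textbf{Assumptions and notations.}
The measures $\mu,\nu$ are supported in known compact sets $X,Y\subset\R^d$, with $Y$ convex. We assume that an OT map $T_0=\nabla f_0$ from $\mu$ to $\nu$ exists, and nothing about its regularity. We observe $(x_t,y_t)_{t\le n}$ i.i.d.\ from $\mu\otimes\nu$. We write $q=\|\cdot\|^2/2$, and $\F_{\gamma,M}$ for the set of $\gamma$-strongly convex functions on $\R^d$ with $M$-Lipschitz gradient, where $0<\gamma\le M<\infty$. For $\delta\in(0,1)$ we set
\[
L=\ln(2p/\delta),\qquad L'=L+2\ln(5+\ln n),
\]
and we assume $n\ge L$. We say that $\mu$ has Poincar\'e constant $C_P$ if $\Var_\mu h\le C_P\int|\nabla h|^2\ud\mu$ for every locally Lipschitz $h$, where $|\nabla h|(x)=\limsup_{x'\to x}|h(x')-h(x)|/\|x'-x\|$. This is assumed only where stated.

\section{Proximal averages in the Brenier formulation}

Up to a term that does not depend on $f$, the semi-dual $J(f)$ is the integral of the Fenchel--Young gap $\Gamma_f(x,y)=f(x)+f^*(y)-x^\top y$ against any coupling of $\mu$ and $\nu$. Conjugation maps $\F_{\gamma,M}$ onto $\F_{1/M,1/\gamma}$. Hence every $f\in\F_{\gamma,M}$ satisfies
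\begin{equation}\label{eq:gap}
\frac{\|\nabla f(x)-y\|^2}{2M}\le\Gamma_f(x,y)\le\frac{\|\nabla f(x)-y\|^2}{2\gamma},
\end{equation}
which is where the factor in \eqref{eq:VV} comes from. We also need the exact description of $\F_{\gamma,M}$.

\begin{theorem}[Taylor, Hendrickx and Glineur {\cite[Theorem 4]{THG}}]\label{thm:THG}
Let $\gamma<M$, and consider finitely many triples $(x_i,g_i,v_i)\in\R^d\times\R^d\times\R$. There is $f\in\F_{\gamma,M}$ with $f(x_i)=v_i$ and $\nabla f(x_i)=g_i$ for all $i$ if and only if, for all $i,j$,
\begin{equation}\label{eq:THG}
v_i-v_j-g_j^\top(x_i-x_j)\ge\frac\gamma2\|x_i-x_j\|^2+\frac{\|g_i-g_j-\gamma(x_i-x_j)\|^2}{2(M-\gamma)}.
\end{equation}
\end{theorem}

\noindent
\textbf{Averaging the potentials.}
Let $f_j\in\F_{\gamma_j,M_j}$ and $\kappa_j=M_j/\gamma_j$. Fix $\lambda\ge0$ and write $F_f=(f+\lambda q)^*$. For a probability vector $\theta$, define
\[
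f_\theta=\Big(\sum_j\theta_jF_{f_j}\Big)^*-\lambda q .
\]
This is the proximal average when $\lambda>0$ and the epigraphical average when $\lambda=0$. The map $f\mapsto F_f$ is a bijection from $\F_{\gamma,M}$ onto the convex set $\F_{1/(M+\lambda),1/(\gamma+\lambda)}$. Hence $f_\theta$ belongs to every class $\F_{\gamma,M}$ that contains all the candidates.

For smooth and strongly convex $f,g$, we define the \emph{score} of $f$ against $g$ by
\begin{equation}\label{eq:score}
r_{f,g}(x,y)=(F_f-F_g)\big(\lambda x+\nabla g(x)\big)-(F_f-F_g)\big(\lambda\nabla g^*(y)+y\big).
\end{equation}
One can read $r_{f_j,f_\theta}$ as the rate at which the semi-dual integrand $f_\theta(x)+f_\theta^*(y)$ decreases when $\theta$ moves towards the $j$-th vertex of the simplex. Two properties are immediate from \eqref{eq:score}. First, a score is a function of $x$ plus a function of $y$. Its mean on unpaired data therefore equals its mean on the unobserved pairs $(x,T_0(x))$. Second,
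\begin{equation}\label{eq:zero}
\sum_j\theta_j\,r_{f_j,f_\theta}=0 .
\end{equation}

\noindent
\textbf{Learning the weights.}
We apply the iProd update \cite{GSE,KE} to the scores. It requires positive numbers $G_j\ge\sup_{X\times Y}\Gamma_{f_j}$. The learning rates are $\eta_\ell=\frac{2^\ell}7\sqrt{L/n}$, for all integers $\ell\ge0$ such that $\eta_\ell\le1/2$. Start from $w_1(j,\ell)=1/\big(p(\ell+1)(\ell+2)\big)$. For $t=1,\dots,n$, set
\begin{equation}\label{eq:algo}
\theta_{t,j}\propto\sum_\ell\frac{\eta_\ell}{G_j}w_t(j,\ell),\qquad
r_{t,j}=r_{f_j,f_{\theta_t}},\qquad
w_{t+1}(j,\ell)=w_t(j,\ell)\Big(1+\frac{\eta_\ell}{G_j}r_{t,j}(x_t,y_t)\Big).
\end{equation}
Lemma~\ref{lem:point}(a) below gives $r_{t,j}\ge-G_j$ on $X\times Y$, so the weights stay positive. One round requires $\nabla f_{\theta_t}(x_t)$, $\nabla f_{\theta_t}^*(y_t)$ and two values of each $F_{f_j}$.

\section{Potentials aggregation}

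All proofs are in the Appendix. The following pointwise inequalities play the role that \eqref{eq:gap} plays for selection. They say that if $g$ predicts $y$ much worse than $f$ does, then $f$ has a positive score against $g$.

\begin{lemma}\label{lem:point}
Let $f\in\F_{\gamma,M}$, let $g$ be smooth and strongly convex, and let $x,y\in\R^d$.
\begin{itemize}
\item[(a)] For every $\lambda\ge0$,
\[
r_{f,g}(x,y)\ge\frac{\|\nabla g(x)-\nabla f(x)\|^2}{2(M+\lambda)}+\Gamma_g(x,y)-\Gamma_f(x,y).
\]
\item[(b)] If $\gamma<M$, $g\in\F_{\gamma,M}$ and $\lambda=\sqrt{M\gamma}$, then, with $k$ as in \eqref{eq:k},
\[
\|\nabla g(x)-y\|^2\le k^2\|\nabla f(x)-y\|^2+2k\lambda\,r_{f,g}(x,y).
\]
\end{itemize}
\end{lemma}

On the other hand, no candidate can keep a positive score against the algorithm for long. Let
\[
\rho_j=\frac1n\sum_{t=1}^n\int\min\big\{r_{t,j}(x,T_0(x)),\,2G_j\big\}\ud\mu(x).
\]
The truncation keeps the regularity of the other candidates out of the next bounds.

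\begin{proposition}\label{prop:stat}
Fix $\lambda\ge0$ and an index $j$.
\begin{itemize}
\item[(a)] With probability at least $1-\delta$, $\ \rho_j\le15\,G_j\sqrt{L/n}$.
\item[(b)] If $\mu$ has Poincar\'e constant $C_P$, then with probability at least $1-\delta$,
\[
\rho_j\le46\,\Delta_j\sqrt{\frac{e(f_j)}{M_j\gamma_j}}+\frac{256\,\Delta_j^2}{M_j},
\qquad\text{where}\quad \Delta_j^2=\big(M_jG_j+4\kappa_jM_j^2C_P\big)\frac{L'}n .
\]
\end{itemize}
\end{proposition}

Together, these two statements give our main result.

\begin{theorem}\label{thm:main}
Let $f_1,\dots,f_p\in\F_{\gamma,M}$ with $\gamma<M$. Run \eqref{eq:algo} with $\lambda=\sqrt{M\gamma}$ and a common bound $G_j=G$, and let $\hat f=\frac1n\sum_tf_{\theta_t}$. Then $\hat f\in\F_{\gamma,M}$ and, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
e(\hat f)\le\Big(1+\frac{\kappa-1}{2\sqrt\kappa}\Big)^2\min_je(f_j)+30\,MG\sqrt{\frac{\ln(2p/\delta)}n}.
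\end{equation}
If $\mu$ has Poincar\'e constant $C_P$, the same estimator satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:mainfast}
\sqrt{e(\hat f)}\le\Big(1+\frac{\kappa-1}{2\sqrt\kappa}\Big)\min_j\sqrt{e(f_j)}+46\sqrt{\big(MG+4\kappa M^2C_P\big)\frac{L'}n}.
\end{equation}
\end{theorem}

The estimator uses $\sqrt{M\gamma}$ and $G$, but not $C_P$. The constant $G$ plays the role of $C$ in \eqref{eq:VV}.

We now show that no estimator has a better factor than \eqref{eq:main}. An \emph{estimator} is any rule, possibly randomized, that returns a map $\hat T:\R^d\to\R^d$ from the samples, the candidates and all their constants. It need not return a gradient. A \emph{bounded sequence of problems} specifies, for each $n$, a dimension $d=O(\ln n)$, sets $X,Y\subset\R^d$ and candidates $f_1,\dots,f_p$. The number $p$, the radii of $X$ and $Y$, and the constants $\gamma_j,M_j,G_j$ must not depend on $n$. A dimension-free statistical term tends to zero along such a sequence.

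\begin{proposition}\label{prop:low1}
Let $\gamma<M$, $0\le K<k^2$ and $\delta<1$. There are $c_0>0$ and a bounded sequence of problems, with all candidates in $\F_{\gamma,M}$, such that the following holds for all large $n$. For every estimator there is a pair $(\mu,\nu)$ for which
\[
\PP\Big(e(\hat T)>K\min_je(f_j)+c_0\Big)>\delta .
\]
\end{proposition}

In parameter tuning the candidates have very different regularities, and a class containing all of them has a very large condition number. The choice $\lambda=0$ avoids this problem. Let $\Pi$ be the Euclidean projection onto $Y$.

\begin{theorem}\label{thm:adapt}
Let $f_j\in\F_{\gamma_j,M_j}$ with arbitrary constants. Run \eqref{eq:algo} with $\lambda=0$ and let $\hat T=\frac1n\sum_t\Pi\circ\nabla f_{\theta_t}$. With probability at least $1-\delta$,
\begin{equation}\label{eq:adapt}
\sqrt{e(\hat T)}\le\min_j\Big\{(1+\sqrt{\kappa_j})\sqrt{e(f_j)}+\sqrt{30M_jG_j}\,(L/n)^{1/4}\Big\}.
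\end{equation}
If $\mu$ has Poincar\'e constant $C_P$, the same statement holds with the last term replaced by $46\Delta_j$.
\end{theorem}

This estimator does not use $\gamma_j$ or $M_j$. The other candidates enter the $j$-th bound only through $\ln p$. If a convex potential is required as output, the projection can be dropped by taking $G_j=2\bar M\bar G/M_j$, where $\bar M=\max_iM_i$ and $\bar G=\max_i\sup_{X\times Y}\Gamma_{f_i}$. This changes only the statistical term.

The factor $(1+\sqrt\kappa)^2$ is larger than $k^2$, and larger than $\kappa$. It is nevertheless the exact price of adaptation. Two candidates suffice to show this, even if we accept any finite factor against the second one.

\begin{proposition}\label{prop:low2}
Let $\gamma\le M$, $0\le K<(1+\sqrt\kappa)^2$ and $\delta<1/2$. There are $c_0>0$ and a bounded sequence of problems, with $p=2$ and $f_1\in\F_{\gamma,M}$, such that the following holds for all large $n$. For every estimator and every $K'\ge0$ there is a pair $(\mu,\nu)$ for which
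\[
\PP\Big(e(\hat T)>\min\{Ke(f_1),K'e(f_2)\}+c_0\Big)>\delta .
\]
\end{proposition}

\section{Sinkhorn potentials}

A Sinkhorn potential trained at temperature $\varepsilon$ is convex and $\operatorname{diam}(Y)^2/\varepsilon$-smooth. It is not strongly convex, and its semi-dual can be infinite \cite[Section 4]{VV}. The remedy in \cite{VV} is to add a fixed small multiple of $q$. Since a badly conditioned candidate does no harm in Theorem~\ref{thm:adapt}, we can include all dyadic multiples and let the algorithm tune this regularization together with the temperature.

Let $f_j$ be convex and $M_j$-smooth, let $X\subset B(0,R)$ with $R>0$, and set
\[
D_j=M_jR+\sup_{X\times Y}\|\nabla f_j(x)-y\| .
\]
We use the enlarged list
\[
f_{j,\tau}=f_j+\tau^2M_j\,q,\qquad G_{j,\tau}=\frac{D_j^2}{2\tau^2M_j},\qquad\tau\in\{2^{-i}:0\le i\le\lceil\log_2n\rceil\},
\]
and we compute $L$ with the size $p(1+\lceil\log_2n\rceil)$ of this list.

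\begin{proposition}\label{prop:sink}
The estimator of Theorem~\ref{thm:adapt} on the enlarged list satisfies, with probability at least $1-\delta$,
\[
e(\hat T)\le128\min_j\Big\{D_j\sqrt{e(f_j)}+D_j^2(L/n)^{1/4}\Big\}.
\]
\end{proposition}

The errors on the right are those of the unregularized potentials. Some loss is unavoidable without strong convexity: letting $\kappa\to\infty$ in Proposition~\ref{prop:low1} rules out \eqref{eq:goal} with any absolute constant $K$.

\section{Conclusion}

The factor $M/\gamma$ is sharp for semi-dual selection, but it is not the limit of what unpaired validation data allow. The limit is $\big(1+\frac{\kappa-1}{2\sqrt\kappa}\big)^2$ within a known regularity class, and $(1+\sqrt{\kappa_j})^2$ when each candidate is judged by its own regularity. Both are reached with the semi-dual once the candidates are averaged suitably. Our optimality statements concern the leading factors of the distribution-free bounds. The hard instances have dimension of order $\ln n$, so they do not exclude smaller factors in fixed dimension or under further assumptions on $\mu$. We have not optimized the statistical terms, nor evaluated the estimators numerically.

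\appendix
\section*{Additional proofs}

\subsection*{Proof of Lemma~\ref{lem:point}}

\begin{proof}
Write $B_h(s,s')=h(s)-h(s')-\nabla h(s')^\top(s-s')$ for the Bregman divergence of $h$. Set
\[
x'=\nabla g^*(y),\quad z=x-x',\quad s=\lambda x+\nabla g(x),\quad s'=\lambda x'+y,\quad s_f=\lambda x+\nabla f(x).
\]
We have $\nabla F_f(s_f)=\nabla F_g(s)=x$. Expand $F_f$ around $s_f$ and $F_g$ around $s$ in \eqref{eq:score}. The linear terms cancel, which leaves
\[
r_{f,g}(x,y)=B_{F_f}(s,s_f)-B_{F_f}(s',s_f)+B_{F_g}(s',s).
\]
The points $s,s'$ are the gradients of $g+\lambda q$ at $x,x'$. Hence
\[
B_{F_g}(s',s)=B_{g+\lambda q}(x,x')=B_g(x,x')+\lambda q(z).
\]
Moreover $B_g(x,x')=\Gamma_g(x,y)$, because $\nabla g(x')=y$. Therefore
\begin{equation}\label{eq:id}
r_{f,g}(x,y)=B_{F_f}(s,s_f)-B_{F_f}(s',s_f)+\Gamma_g(x,y)+\lambda q(z).
\end{equation}

\emph{(a)} The function $F_f$ is $1/(M+\lambda)$-strongly convex, so the first term of \eqref{eq:id} is at least $\|\nabla g(x)-\nabla f(x)\|^2/(2(M+\lambda))$. Bounding the supremum of a sum by the sum of the suprema gives $F_f(y+\lambda x')\le f^*(y)+\lambda q(x')$. Thus
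\[
B_{F_f}(s',s_f)=F_f(s')+f(x)+\lambda q(x)-x^\top s'\le\Gamma_f(x,y)+\lambda q(z),
\]
and (a) follows.

\emph{(b)} Let $\tau=\kappa^{-1/2}\in(0,1)$, so that $\gamma=\lambda\tau$, $M=\lambda/\tau$ and $k=(1+2\tau-\tau^2)/(2\tau)$. Put $a=(\nabla g(x)-y)/\lambda$ and $b=(\nabla f(x)-y)/\lambda$. Then $s-s_f=\lambda(a-b)$ and $s'-s_f=-\lambda(z+b)$. In \eqref{eq:id}, bound the first two terms using $F_f\in\F_{1/(M+\lambda),1/(\gamma+\lambda)}$, and bound $\Gamma_g(x,y)=B_g(x,x')$ using \eqref{eq:THG}. This gives
\[
\frac2\lambda r_{f,g}(x,y)\ge\Phi:=\frac{\tau\|a-b\|^2-\|z+b\|^2}{1+\tau}+(1+\tau)\|z\|^2+\frac{\tau\|a-\tau z\|^2}{1-\tau^2}.
\]
It remains to prove that $\Phi-\|a\|^2/k+k\|b\|^2\ge0$. Multiplied by $1-\tau^2$, this expression is the quadratic form in $(a,z,b)$ with matrix $H\otimes I_d$, where
\[
H=\begin{pmatrix}
\tau(2-\tau)-\frac{1-\tau^2}k&-\tau^2&-\tau(1-\tau)\\
-\tau^2&\tau(2-\tau)&-(1-\tau)\\
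-\tau(1-\tau)&-(1-\tau)&(1-\tau^2)k-(1-\tau)^2
\end{pmatrix}.
\]
Let $c=(1+\tau^2)/(2\tau)=k-1+\tau$. Direct substitution gives $H(k,c,1)^\top=0$. So the form takes the same value at $(a,z,b)$ and at $(a',z',0)$, where $a'=a-kb$ and $z'=z-cb$. Finally,
\[
H_{11}=\tau^2\,\frac{3-2\tau+\tau^2}{1+2\tau-\tau^2}\ge\tau^2,\qquad H_{22}\ge\tau^2,\qquad H_{12}=-\tau^2 .
\]
The form is therefore at least $\tau^2\|a'-z'\|^2\ge0$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:stat}}

\begin{proof}
We drop the index $j$ from $f_j,G_j,M_j,\gamma_j,r_{t,j},\rho_j,\Delta_j$, and we write $e=e(f_j)$.

\emph{Step 1: truncation.} Write $r_t(x,y)=U_t(x)+V_t(y)$, with continuous $U_t,V_t$ and $\min_XU_t=0$. By Lemma~\ref{lem:point}(a), $r_t\ge-\Gamma_f\ge-G$ on $X\times Y$, so $V_t\ge-G$ on $Y$. Define
\[
u_t=\min(U_t,3G),\qquad v_t=\min(V_t,2G),\qquad\tilde r_t(x,y)=u_t(x)+v_t(y).
\]
If either truncation is active, then $\tilde r_t\ge2G$. Hence, on $X\times Y$,
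\begin{equation}\label{eq:trunc}
-G\le-\Gamma_f\le\min(r_t,2G)\le\tilde r_t\le\min(r_t,5G).
\end{equation}
These functions depend only on the data before round $t$. Let $m_t$ and $\sigma_t^2$ be the integrals of $\tilde r_t$ and $\tilde r_t^2$ against $\mu\otimes\nu$, and let $\bar m$ and $\bar\sigma^2$ be their averages over $t$. Since $T_0$ pushes $\mu$ to $\nu$, we have $m_t=\int\tilde r_t(x,T_0(x))\ud\mu(x)$. Thus $\rho\le\bar m$.

\emph{Step 2: a deviation bound.} By \eqref{eq:zero} and the definition of $\theta_t$, the update \eqref{eq:algo} preserves the total weight, which is initially at most one. Fix $\ell$ and let $\zeta=\eta_\ell/G$. Since $w_{n+1}(j,\ell)\le1$, \eqref{eq:trunc} gives
\[
\prod_t\big(1+\zeta\tilde r_t(x_t,y_t)\big)\le\prod_t\big(1+\zeta r_t(x_t,y_t)\big)\le p(\ell+1)(\ell+2).
\]
For $s\ge-1/2$ we have $(1+s)^{-1}\le1-s+2s^2$. Given the past, the expectation of $(1+\zeta\tilde r_t(x_t,y_t))^{-1}$ is therefore at most $\exp(-\zeta m_t+2\zeta^2\sigma_t^2)$. It follows that
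\[
\E\prod_t\frac{\exp(\zeta m_t-2\zeta^2\sigma_t^2)}{1+\zeta\tilde r_t(x_t,y_t)}\le1 .
\]
By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:dev}
\bar m\le\frac{L_\ell}{n\zeta}+2\zeta\bar\sigma^2,\qquad L_\ell=\ln\frac{p(\ell+1)(\ell+2)}\delta .
\end{equation}
Here $L_0=L$. Also $2^\ell\le\frac72\sqrt{n/\ln2}$, so $\ell+2\le5+\ln n$ and $L_\ell\le L'$. Taking $\ell=0$ and using $\bar\sigma^2\le25G^2$ gives $\bar m\le(7+\frac{50}7)G\sqrt{L/n}$. This proves (a).

\emph{Step 3: the second moment under a Poincar\'e inequality.} Fix $t$ and drop it from the notation. Put $A=M^2/\gamma$ and $\beta=\|\nabla f-T_0\|^2/\gamma$. By \eqref{eq:trunc}, \eqref{eq:gap} and the smoothness of $f$, for $\mu$-almost every $x'$ and all $x\in X$,
\[
u(x)+v(T_0(x'))\ge-\frac{\|\nabla f(x)-T_0(x')\|^2}{2\gamma}\ge-A\|x-x'\|^2-\beta(x').
\]
Define $h(x')=\min_{x\in X}\{u(x)+2A\|x-x'\|^2\}$. This function is locally Lipschitz, and $0\le h\le u$ on $X$. For every minimizer $x$, the previous display gives
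\begin{equation}\label{eq:hl}
A\|x-x'\|^2\le h(x')+v(T_0(x'))+\beta(x').
\end{equation}
Minimizers at points tending to $x'$ accumulate only at minimizers at $x'$. Hence $|\nabla h|(x')$ is at most the largest value of $4A\|x-x'\|$ over the minimizers $x$. With \eqref{eq:hl} and $h\le u$, this yields
\[
\Var_\mu h\le16AC_P\,(m+e/\gamma).
\]
Now let $x,x'$ be independent with law $\mu$, and write
\[
\tilde r(x,T_0(x'))=h(x)-h(x')+\xi,\qquad\xi=(u-h)(x)+h(x')+v(T_0(x')).
\]
We have $\E\xi=m$ and $|\xi|\le8G$, and $\xi\ge-\beta(x')$ by \eqref{eq:hl}. Thus $\E\xi^2\le8G\,\E|\xi|\le8G(m+2e/\gamma)$, and
\begin{equation}\label{eq:bern}
\sigma^2\le4\Var_\mu h+2\E\xi^2\le W(m+2e/\gamma),\qquad W=64AC_P+16G .
\end{equation}

\emph{Step 4: choice of the rate.} We may assume $\bar m\ge0$. For $\zeta\le1/(4W)$, \eqref{eq:dev} and \eqref{eq:bern} give $\bar m\le2L'/(n\zeta)+8\zeta We/\gamma$. Define the deterministic number $\zeta_*$ by
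\[
\frac1{\zeta_*}=4W+\sqrt{\frac{2nWe}{\gamma L'}},
\]
and note that $G\zeta_*\le1/64$. If $G\zeta_*\ge\eta_0$, some $\ell$ has $\eta_\ell/G\in(\zeta_*/2,\zeta_*]$. For this $\ell$ we obtain, with probability at least $1-\delta$,
\[
\bar m\le\frac{4L'}{n\zeta_*}+\frac{8\zeta_*We}\gamma\le\frac{16WL'}n+8\sqrt{\frac{2WeL'}{\gamma n}} .
\]
If $G\zeta_*<\eta_0$, the same bound follows from Step 2, because $15G\sqrt{L/n}=\frac{15}7\frac{GL}{n\eta_0}\le\frac{4L'}{n\zeta_*}$. Since $WL'/n=16\Delta^2/M$ and $32\sqrt2\le46$, this proves (b).
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Each $f_{\theta_t}$ lies in the convex set $\F_{\gamma,M}$, and hence so does $\hat f$. Lemma~\ref{lem:point}(a) gives $r_{f_i,f_\theta}\ge\Gamma_{f_\theta}-\Gamma_{f_i}$. Averaging with weights $\theta_i$ and using \eqref{eq:zero},
\begin{equation}\label{eq:mix}
\Gamma_{f_\theta}\le\sum_i\theta_i\Gamma_{f_i}.
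\end{equation}
By \eqref{eq:gap}, it follows that $\|\nabla f_\theta(x)-y\|^2\le2MG$ on $X\times Y$. Moreover
\[
2k\lambda=2\sqrt{M\gamma}+M-\gamma\in[M,2M],
\]
so $2MG\le2k\lambda\cdot2G$. Lemma~\ref{lem:point}(b) therefore remains true with the truncated score: on $X\times Y$,
\[
\|\nabla f_{\theta_t}(x)-y\|^2\le k^2\|\nabla f_j(x)-y\|^2+2k\lambda\min\{r_{t,j}(x,y),2G\}.
\]
Take $y=T_0(x)$, integrate against $\mu$ and average over $t$. By convexity of $e$,
\[
e(\hat f)\le k^2e(f_j)+2k\lambda\rho_j .
\]
We apply Proposition~\ref{prop:stat} to an index $j$ that minimizes $e(f_j)$, which is deterministic. Part (a) gives \eqref{eq:main}. Part (b) gives
\[
e(\hat f)\le k^2e(f_j)+92\,k\Delta_j\sqrt{e(f_j)}+512\Delta_j^2\le\Big(k\sqrt{e(f_j)}+46\Delta_j\Big)^2,
\]
which is \eqref{eq:mainfast}.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:low1}}

Both lower bounds use the same reduction. By adding $O(\ln n)$ coordinates, any bijection between two finite sets can be made into an OT map, in such a way that the samples do not reveal which bijection was used. For a finite set $P$, we write $\|\cdot\|_P$ for the $L^2$ norm under the uniform law on $P$.

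\begin{lemma}\label{lem:hide}
Let $P,Q\subset\R^{d_0}$ be finite, let $S_1,\dots,S_p:P\to Q$ be bijections and let $\epsilon\in(0,1)$. Fix $R>2\max_{P\times Q}\|x-y\|$, and let $B_R$ be the closed ball of radius $R$ in dimension $d_1=\lceil3\log_2n\rceil$. For every estimator, one can construct on a single probability space
\begin{itemize}
\item random pairs $(\mu_j,\nu_j)_{j\le p}$, supported in $P\times B_R$ and $Q\times B_R$, whose OT maps are $(x,\omega)\mapsto(S_jx,\omega)$,
\item for each $j$, the output $\hat T_j$ of the estimator on $n$ samples from $\mu_j\otimes\nu_j$,
\item a random map $z:P\to\R^{d_0}$,
\end{itemize}
with the following property, where $e_j$ denotes the error under $(\mu_j,\nu_j)$. With probability tending to one as $n\to\infty$, uniformly in the estimator,
\[
e_j(\hat T_j)\ge(1-\epsilon)\|z-S_j\|_P^2\qquad\text{for all }j .
\]
\end{lemma}

\begin{proof}
Let $N=n^3$. By a volume comparison, a maximal $R/2$-separated subset of $B_R$ has at least $2^{d_1}\ge N$ points. Fix $N$ of them, $\omega_1,\dots,\omega_N$. Draw, all independently, labels $\xi_1,\dots,\xi_N$ uniform on $P$ and indices $a_1,\dots,a_n,b_1,\dots,b_n$ uniform on $\{1,\dots,N\}$. Let $I=\{b_1,\dots,b_n\}$. Put $\xi_i^j=\xi_i$ for $i\notin I$ and $\xi_i^j=S_j^{-1}S_1\xi_i$ for $i\in I$. Define
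\[
\mu_j=\frac1N\sum_i\delta_{(\xi_i^j,\,\omega_i)},\qquad\nu_j=\frac1N\sum_i\delta_{(S_j\xi_i^j,\,\omega_i)} .
\]
By the choice of $R$, the $i$-th atom of $\nu_j$ is the unique atom of $\nu_j$ nearest to the $i$-th atom of $\mu_j$. The announced map is therefore the unique optimal one. On the support of $\mu_j$, it is the gradient of the convex function $\max_{y\in\operatorname{supp}\nu_j}\{y^\top\!\cdot-q(y)\}$.

Fix $j$. Given the indices, the labels $(\xi_i^j)_i$ are i.i.d.\ uniform, so they are independent of the indices. Given $(\mu_j,\nu_j)$, the points $(\xi^j_{a_t},\omega_{a_t})$ and $(S_j\xi^j_{b_t},\omega_{b_t})=(S_1\xi_{b_t},\omega_{b_t})$ thus form an i.i.d.\ sample of $\mu_j\otimes\nu_j$. We run the estimator on these samples, with the same independent internal randomness for all $j$.

With probability at least $1-n^2/N$, no $a_t$ belongs to $I$. In that case the samples do not depend on $j$, and $\hat T_j=\hat T_1$ for all $j$. By the law of large numbers and $|I|\le n$, with probability tending to one each set $I_x=\{i\notin I:\xi_i=x\}$, $x\in P$, has at least $(1-\epsilon)N/|P|$ elements. On these two events, let $z(x)$ consist of the first $d_0$ coordinates of the average of $\hat T_1(x,\omega_i)$ over $i\in I_x$. Elsewhere set $z=0$. On the two events, Jensen's inequality gives
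\[
e_j(\hat T_j)\ge\sum_{x\in P}\frac{|I_x|}N\|z(x)-S_jx\|^2\ge(1-\epsilon)\|z-S_j\|_P^2 .\qedhere
\]
\end{proof}

Multiplying the potentials and the targets by a common constant, we may assume $M\gamma=1$ in both lower bounds. We lift a potential $f$ on $\R^{d_0}$ to $\bar f(x,\omega)=f(x)+q(\omega)$. This preserves every class $\F_{\gamma',M'}$ with $\gamma'\le1\le M'$, and
\begin{equation}\label{eq:lift}
e_j(\bar f)\le\max_{x\in P}\|\nabla f(x)-S_jx\|^2 .
\end{equation}
Take $X=\conv P\times B_R$ and $Y=\conv Q\times B_R$. Lifting adds at most $2R^2$ to the Fenchel--Young gap. Fixed potentials on $\R^{d_0}$ thus lift to a bounded sequence of problems.

\begin{proof}[Proof of Proposition~\ref{prop:low1}]
Choose $\epsilon\in(0,1)$ and $c_0>0$ with $(1-\epsilon)^2k^2>K+c_0$. Then choose $p\ge2$ with $1-1/(p\epsilon)>\delta$. Let $\alpha=(M-\gamma)/2$ and $c=(M+\gamma)/2$, so that $k=1+\alpha$ and $c^2=1+\alpha^2$.

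\emph{The instance.} Let $E$ be the set of $\sigma\in\{\pm\frac12\}^p$ with an even number of negative coordinates, and let $O$ be its complement. Let $\mathbf e_j$ be the $j$-th basis vector. Set
\[
P=cE,\qquad Q=kO,\qquad S_j(c\sigma)=k(\sigma-2\sigma_j\mathbf e_j).
\]
Up to scaling, $S_j$ flips the $j$-th coordinate, so it is a bijection from $P$ to $Q$.

We claim that there is $f_j\in\F_{\gamma,M}$ with
\[
f_j(c\sigma)=0,\qquad\nabla f_j(c\sigma)=k\sigma-2\alpha\sigma_j\mathbf e_j\qquad(\sigma\in E).
\]
The prescribed gradient has coordinates $(1+\alpha)\sigma_i$ for $i\ne j$, and $(1-\alpha)\sigma_j$. Take $\sigma\ne\sigma'$ in $E$. Let $s=c(\sigma-\sigma')$, and let $u$ be the difference of the prescribed gradients. On the coordinates where $\sigma$ and $\sigma'$ differ, the two gradients are opposite. The left side of \eqref{eq:THG} is therefore $u^\top s/2$, and \eqref{eq:THG} reads
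\[
2c\,u^\top s-\|u\|^2-\|s\|^2\ge0 .
\]
A coordinate where $\sigma$ and $\sigma'$ agree contributes zero to this expression. A coordinate $i$ where they differ contributes
\[
2c^2(1\pm\alpha)-(1\pm\alpha)^2-c^2=\pm2\alpha^3,
\]
with the minus sign only for $i=j$. Two distinct points of $E$ differ in at least two coordinates, so the sum is nonnegative. Theorem~\ref{thm:THG} proves the claim.

Let $\psi_j(c\sigma)=2\sigma_j\mathbf e_j$. Then $\nabla f_j-S_j=\psi_j$ on $P$, and \eqref{eq:lift} gives $e_j(\bar f_j)\le1$.

\emph{No map is close to many of the $S_j$.} The maps $\psi_j$ are orthonormal for $\|\cdot\|_P$. Given $z:P\to\R^p$, write the map $c\sigma\mapsto z(c\sigma)-k\sigma$ as $bw$, with $b\ge0$ and $\|w\|_P=1$. Then
\[
\|z-S_j\|_P^2=\|bw+k\psi_j\|_P^2\ge k^2\big(1-\langle w,\psi_j\rangle_P^2\big).
\]
By Bessel's inequality, this is at least $(1-\epsilon)k^2$ for all but at most $1/\epsilon$ indices $j$.

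On the event of Lemma~\ref{lem:hide}, a fraction at least $1-1/(p\epsilon)$ of the indices therefore satisfy
\[
e_j(\hat T_j)\ge(1-\epsilon)^2k^2>K\min_ie_j(\bar f_i)+c_0 .
\]
For large $n$, some fixed $j$ satisfies this with probability larger than $\delta$. The same is then true conditionally on some realization of $(\mu_j,\nu_j)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:adapt}}

\begin{proof}
Fix $j$ and $(x,y)\in X\times Y$, and put
\[
d_t(x)=\frac{\|\Pi\nabla f_{\theta_t}(x)-\Pi\nabla f_j(x)\|^2}{2M_j}.
\]
The projection is $1$-Lipschitz, so Lemma~\ref{lem:point}(a) with $\lambda=0$ gives $d_t(x)\le r_{t,j}(x,y)+\Gamma_{f_j}(x,y)$. The point $y'=\Pi\nabla f_{\theta_t}(x)$ lies in $Y$, so \eqref{eq:gap} also gives $d_t(x)\le\|y'-\nabla f_j(x)\|^2/(2M_j)\le G_j$. Combining the two bounds with \eqref{eq:gap},
\[
d_t(x)\le\min\{r_{t,j}(x,y),2G_j\}+\frac{\|\nabla f_j(x)-y\|^2}{2\gamma_j}.
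\]
Take $y=T_0(x)$, integrate and average over $t$. By convexity,
\[
\|\hat T-\Pi\nabla f_j\|_\mu^2\le\kappa_je(f_j)+2M_j\rho_j .
\]
Since $T_0$ takes its values in $Y$, we also have $\|\Pi\nabla f_j-T_0\|_\mu^2\le e(f_j)$. Hence
\[
\sqrt{e(\hat T)}\le\sqrt{e(f_j)}+\sqrt{\kappa_je(f_j)+2M_j\rho_j}.
\]
Apply Proposition~\ref{prop:stat} to the deterministic index that attains the minimum in the claimed bound. Part (a) gives \eqref{eq:adapt}. Part (b) gives $\kappa_je(f_j)+2M_j\rho_j\le\big(\sqrt{\kappa_je(f_j)}+46\Delta_j\big)^2$, which is the second claim.

The projection was needed only to ensure $d_t\le2G_j$. Without it, \eqref{eq:mix}, which holds for every $\lambda\ge0$, and \eqref{eq:gap} give $\|\nabla f_\theta-\nabla f_j\|^2\le8\bar M\bar G$ on $X$. The choice $G_j=2\bar M\bar G/M_j$ then ensures the same bound, as stated after the theorem.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:low2}}

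\begin{proof}
Recall that $M\gamma=1$. Choose $A\in(0,\sqrt\kappa)$, an integer $m\ge3$, $\epsilon\in(0,1)$ and $c_0>0$ such that
\begin{equation}\label{eq:choice}
(1-\epsilon)(A+1-\epsilon)^2>K\Big(1+\frac{(A+1)^2}{m-1}\Big)+c_0,\qquad(1-\epsilon)\epsilon^2>c_0 .
\end{equation}

\emph{The instance.} Let $\phi(s)=Ms^2/2$ for $s\ge0$ and $\phi(s)=\gamma s^2/2$ for $s\le0$. For $0\le i\le m-1$ put $b_i=A-(A+1)i/(m-1)$, which decreases from $A$ to $-1$. Put $a_0=0$ and $a_i=(\phi')^{-1}(b_i)$ for $i\ge1$. With indices modulo $m$, define the cyclic shifts $x^l=(a_{l+i})_i$ and $y^l=(b_{l+i})_i$ in $\R^m$. Let $f_1(x)=\sum_i\phi(x_i)$, which belongs to $\F_{\gamma,M}$.

We claim that $(y^l)^\top(x^l-x^{l+h})>0$ for $1\le h\le m-1$. Since $f_1$ takes the same value at all the $x^l$, and $\Gamma_\phi(a_i,b_i)=0$ for $i\ne0$,
\[
(y^l)^\top(x^l-x^{l+h})=\Gamma_{f_1}(x^{l+h},y^l)-\Gamma_{f_1}(x^l,y^l)=\sum_i\Gamma_\phi(a_{i+h},b_i)-\frac{A^2}{2M}.
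\]
All terms of the sum are nonnegative, and we exhibit one that exceeds $A^2/(2M)$.
\begin{itemize}
\item If $a_h<0$, the term $i=0$ equals $\phi(a_h)+A^2/(2M)-a_hA>A^2/(2M)$.
\item If $a_h\ge0$, then $a_{h-1}\ge0$, because $a_0=0$ and $a_1>\dots>a_{m-1}$. The term $i=m-1$ is then $\Gamma_\phi(a_{h-1},-1)\ge1/(2\gamma)>A^2/(2M)$.
\end{itemize}
This proves the claim. In particular the $x^l$ are distinct, as are the $y^l$. Let $P=\{x^l\}$ and $Q=\{y^l\}$, and define the bijections $S_1x^l=y^{l-1}$ and $S_2x^l=y^l$.

For distinct triples among the $(x^l,y^l,0)$, the left side of \eqref{eq:THG} is positive by the claim. With parameters $(1/M',M')$, the right side tends to zero as $M'\to\infty$. For large $M'$, Theorem~\ref{thm:THG} thus gives $f_2\in\F_{1/M',M'}$ with $\nabla f_2=S_2$ on $P$. For $f_1$ we have
\[
\|\nabla f_1(x^l)-y^{l-1}\|^2=\sum_i(\phi'(a_i)-b_{i-1})^2=1+\frac{(A+1)^2}{m-1}.
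\]
By \eqref{eq:lift}, $e_1(\bar f_1)\le1+(A+1)^2/(m-1)$ and $e_2(\bar f_2)=0$.

\emph{Conclusion.} One coordinate of $y^l-y^{l-1}$ equals $b_0-b_{m-1}=A+1$, so $\|S_1-S_2\|_P\ge A+1$. Every map $z$ thus satisfies $\|z-S_2\|_P\ge\epsilon$ or $\|z-S_1\|_P\ge A+1-\epsilon$. On the event of Lemma~\ref{lem:hide}, \eqref{eq:choice} then shows that at least one of the inequalities
\[
e_2(\hat T_2)>K'e_2(\bar f_2)+c_0,\qquad e_1(\hat T_1)>Ke_1(\bar f_1)+c_0
\]
holds. One of them has probability at least $1/2-o(1)$, which exceeds $\delta$ for large $n$. We conclude by conditioning on a suitable realization of the corresponding pair $(\mu_j,\nu_j)$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:sink}}

\begin{proof}
We have $f_{j,\tau}\in\F_{\tau^2M_j,\,2M_j}$ and $\|\nabla f_{j,\tau}(x)-y\|\le D_j$ on $X\times Y$. By \eqref{eq:gap}, the bound $G_{j,\tau}$ is admissible. Also $\sqrt{e(f_{j,\tau})}\le\sqrt{e(f_j)}+\tau^2D_j$. Put $s=\sqrt{e(f_j)}/D_j+(L/n)^{1/4}$, and note that $s\le2$. On the event \eqref{eq:adapt}, for all $j$ and $\tau$,
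\[
\sqrt{e(\hat T)}\le\frac{1+\sqrt2}\tau\Big(\sqrt{e(f_j)}+\tau^2D_j\Big)+\frac{\sqrt{30}\,D_j}\tau(L/n)^{1/4}\le D_j\Big(\frac{11s}{2\tau}+\frac{5\tau}2\Big).
\]
Take the largest $\tau$ in the grid with $\tau^2\le2s$. It exists because $2s\ge n^{-2}$. It satisfies $\tau^2\ge s/2$, by maximality if $\tau<1$ and because $s\le2$ if $\tau=1$. The right side is then at most $8\sqrt2\,D_j\sqrt s$, and squaring gives the result.
\end{proof}

\end{document}
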